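# The semi-graphoid independence concepts of possibility theory that solve the marginal problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many definitions of conditional independence have been proposed for possibility distributions, and each has been tested separately against the graphoid axioms. We solve the converse problem. A concept of independence is called admissible if it applies to all distributions on finite sets (zeros allowed), ignores the names of values, satisfies the semi-graphoid axioms, and allows any two compatible marginals to be joined independently. On any totally ordered scale, admissible concepts correspond bijectively to pairs formed by a solution of a functional equation and a compatible partition of the scale into intervals. On a scale with $m$ degrees there are exactly $m!$ admissible concepts. Of these, $(m-1)!$ determine the joint distribution from the marginals, and $(m-2)!$ of the latter satisfy Intersection for strictly positive distributions. On $[0,1]$, exactly nine admissible concepts are ordinal, and those that determine the joint distribution and are closed under limits are the ones given by continuous t-norms. Finally, if an admissible concept satisfies Intersection and solves the marginal problem within the strictly positive distributions, then it is additive on them, in the manner of Dempster conditioning. If it is also ordinal, or if the scale is finite, it is trivial on them.

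## 1. Introduction

Conditional independence allows a large model to be assembled from small pieces. Possibility theory has no agreed definition of it. Zadeh [19] introduced non-interactivity, and Hisdal [9] a notion based on conditioning. Fonck [8] compared the conditional forms of the two. Vejnarová [17] attached a definition to each continuous t-norm, and Ben Amor et al. [2,3] studied definitions that use only the order of the degrees.

De Campos and Huete [5,6] obtained a range of definitions by comparing the information held before and after conditioning. They asked two things of a definition: that it obey the graphoid axioms [12], and that it solve the marginal problem, that is, allow two compatible marginals to be joined independently. None of the five definitions in [5] satisfies all six axioms in general, and the obstacle is always Symmetry or Intersection. Such results do not tell us whether a better definition has been overlooked.

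We take the semi-graphoid axioms and the marginal problem as the specification, and determine all the concepts that meet it. We assume no conditioning operator, no continuity and no formula for the joint distribution. We do assume that a concept ignores the names of values, and that it meets the specification on all finite distributions, including those with zeros. For these *admissible* concepts we prove the following.

* Each is described by a unique combination rule and a unique compatible coarsening of the scale (Theorem 1). In particular, independence can always be checked one cell at a time.
* On a scale with $m$ degrees there are exactly $m!$ of them, given by an explicit recursion (Theorem 2).
* If Intersection holds for strictly positive distributions, and strictly positive marginals have a strictly positive solution, then independence is an additive equation on these distributions (Theorem 3). For an ordinal concept, or on a finite scale, this equation is vacuous (Corollary 1).
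* On $[0,1]$, uniqueness of the joint distribution and closure under limits force a continuous t-norm (Theorem 4), while ordinal invariance leaves nine concepts (Theorem 5).

The closest earlier results go from a construction to the axioms. Vejnarová showed that continuous t-norms give semi-graphoids [17], and used them in the marginal problem [18]. Dawid and Studený [7] derived the semi-graphoid axioms from postulates on an operation that joins marginals, and Simpson [14] gave a categorical treatment of such operations. De Campos, Gebhardt and Kruse [4] justified particular possibilistic definitions axiomatically. To our knowledge, the family of all admissible concepts has not been determined before. The idea of classifying all notions of independence in a calculus is familiar from non-commutative probability [11,15].

Section 2 fixes the notation and Section 3 states the requirements. Section 4 proves the classification, and Section 5 deals with Intersection. Section 6 specializes to the unit interval and applies the results to the similarity and comparison operators of [5]. Section 7 concludes.

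## 2. Possibility distributions

A *scale* is a totally ordered set $L$ with a least element $0$ and a greatest element $1\neq0$. Its elements are called degrees. The main examples are $[0,1]$ and the finite sets of linguistic labels. We write $\wedge$ and $\vee$ for minimum and maximum, and $[0,a]=\{d\in L:d\le a\}$.

Each variable $X$ takes values in a finite non-empty set $D_X$. A set of variables is treated as one variable, and juxtaposition denotes union. The empty set of variables has one value. A *possibility distribution* $\pi$ assigns a degree to each joint value, the largest degree being $1$. It is *strictly positive* if it never takes the value $0$. Marginals are obtained by maximization, as in $\pi(xz)=\max_y\pi(xyz)$. Hisdal conditioning, needed only in Section 6.3, is

$$\pi_h(x\mid z)=\begin{cases}\pi(xz)&\text{if }\pi(xz)<\pi(z),\\ 1&\text{if }\pi(xz)=\pi(z).\end{cases}$$

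We say that $U$ is *determined by* $V$ if for each $v$ at most one $u$ has $\pi(uv)>0$. Any function of the given variables can be adjoined as a new variable, by giving degree $0$ to the inconsistent joint values. This leaves the earlier marginals unchanged.

The *slice* of a distribution on $XYZ$ at $z$ is the matrix $(\pi(xyz))$, with rows indexed by $y$ and columns by $x$. Its rows are the vectors $\pi(\cdot\,yz)$, and its vector of column maxima is $\pi(\cdot\,z)$. Vectors are compared coordinatewise, and $|r|$ is the largest entry of $r$.

## 3. Independence concepts: definitions and properties

**Definition 1.** A *table* is a possibility distribution on a product $D_X\times D_Y\times D_Z$ of three finite sets. An *independence concept* is a class of tables, called independent, that is closed under renaming the elements of each factor. For disjoint sets of variables, $I(X|Z|Y)$ means that their marginal table is independent. The concept is *trivial* if every table is independent.

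We use the graphoid axioms with the numbering of [5]. A concept satisfies an axiom if the axiom holds in every joint distribution.

* **A1. Trivial Independence:** $I(X|Z|\emptyset)$.
* **A2. Symmetry:** $I(X|Z|Y)\Rightarrow I(Y|Z|X)$.
* **A3. Decomposition:** $I(X|Z|YW)\Rightarrow I(X|Z|Y)$.
* **A4. Weak Union:** $I(X|Z|YW)\Rightarrow I(X|ZY|W)$.
* **A5. Contraction:** $I(X|Z|Y)$ and $I(X|ZY|W)\Rightarrow I(X|Z|YW)$.
* **A6. Intersection:** $I(X|ZW|Y)$ and $I(X|ZY|W)\Rightarrow I(X|Z|YW)$.

The marginal problem of [5, Section 5] gives one more requirement.

* **M.** Any two distributions on $XZ$ and $YZ$ with the same marginal on $Z$ are the marginals of an independent table.

**Definition 2.** A concept is *admissible* if it satisfies A1–A5 and M. An admissible concept is *determinate* if the table in M is always unique.

Determinate concepts are those that allow a distribution to be stored through its marginals and recovered exactly. Probabilistic independence has two further properties, which we shall consider separately.

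* **A6⁺.** Intersection holds in every strictly positive distribution.
* **M⁺.** If the two distributions in M are strictly positive, the table can be chosen strictly positive.

**Definition 3.** Let $L=[0,1]$. A concept is *ordinal* if $\varphi\circ\pi$ is independent whenever $\pi$ is, for every increasing bijection $\varphi$ of $[0,1]$. It is *closed* if every limit of independent tables on fixed domains is independent.

From now on we use Symmetry without mention. We shall need two standard consequences of A2–A5:

$$I(XY|Z|W)\ \Rightarrow\ \big[\,I(X|Z|Y)\Leftrightarrow I(X|ZW|Y)\,\big],\tag{1}$$

$$I(X|Z|Y),\quad I(X'|Z|Y'),\quad I(XY|Z|X'Y')\ \Rightarrow\ I(XX'|Z|YY').\tag{2}$$

In (1), the premise gives $I(X|Z|W)$ and $I(X|ZY|W)$, so both statements in brackets are equivalent to $I(X|Z|YW)$. In (2), the third premise gives $I(Y|ZX|X')$ and $I(Y'|ZX'|XY)$. Contraction with the first two premises yields $I(Y|Z|XX')$ and $I(Y'|Z|XX'Y)$. The latter gives $I(Y'|ZY|XX')$, and one more Contraction gives the conclusion.

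## 4. The classification of admissible concepts

Definition 1 allows independence to depend on the whole table in an arbitrary way. We first show that the axioms reduce it to a condition on each slice, and then to a condition on each cell.

### 4.1. Reduction to slices

In this subsection an admissible concept is fixed.

**Proposition 1.**

*(a) Suppose that for each $z$ there is at most one $x$ with $\pi(xz)>0$, or at most one $y$ with $\pi(yz)>0$. Then $I(X|Z|Y)$.*

*(b) If $I(X|Z|Y)$ and $U$ is determined by $YZ$, then $I(X|Z|U)$ and $I(X|ZU|Y)$.*

**Proof.** (a) No other table has the same marginals on $XZ$ and $YZ$, so M applies.

(b) Part (a) gives $I(X|ZY|U)$, and Contraction gives $I(X|Z|YU)$. Now apply Decomposition and Weak Union. □

In particular, independence is preserved when rows are *merged*, that is, replaced by their maximum. It is also preserved when the rows of a single slice are permuted. The same holds for columns.

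Next we show that a variable about which nothing is known can be adjoined in the obvious way. This needs proof, because M provides some independent table but does not say which.

**Proposition 2.** *If $\pi(xv)=\pi(x)$ for all $x,v$, then $I(X|\emptyset|V)$.*

**Proof.** List the pairs in $D_X\times D_V$ as $(x_1,v_1),\dots,(x_k,v_k)$, and put $b_j=\pi(x_j)$. For $i=0,\dots,k$ we construct a distribution with $I(S|\emptyset|U)$ whose matrix, with rows indexed by $U$, has these properties:

* it has at least $k2^{k-i}$ columns;
* its rows are $\rho_0,\rho_1,\dots,\rho_i$, and every entry of $\rho_0$ is $1$;
* for $1\le j\le i$, the row $\rho_j$ has maximum $b_j$ and attains it in a column marked $j$, the marked columns being distinct.

For $i=0$ take a single row of ones. It is independent by Proposition 1(a).

Let $i<k$. By M we can adjoin a binary variable $W$ with $I(S|U|W)$, where $W=0$ whenever $U\ne0$, and

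$$\pi(U=0,W=0)=1,\qquad \pi(U=0,W=1)=b_{i+1}.$$

This splits $\rho_0$ into two rows $\rho',\rho''$ with $|\rho'|=1$, $|\rho''|=b_{i+1}$ and $\rho'\vee\rho''=\rho_0$. We may assume that $\rho'$ equals $1$ in at least half of the columns. This is automatic if $b_{i+1}<1$, and otherwise we can exchange the two rows.

Permute the values of $S$ within the slice $U=0$, so that $\rho''$ attains its maximum in an unmarked column, and mark that column $i+1$. The statement $I(S|U|W)$ is preserved by Proposition 1(b). The marginal on $SU$ is unchanged because $\rho_0$ is constant. Contraction therefore gives $I(S|\emptyset|UW)$. Discard the zero rows with $U\neq0$ and $W=1$.

Let $A$ be the set of columns where $\rho'=1$. It has at least $k2^{k-i-1}\ge i+1$ elements. We can therefore merge each column outside $A$ into a column in $A$ without merging two marked columns. Taking $\rho'$ as the new $\rho_0$ and $\rho''$ as $\rho_{i+1}$ completes the step.

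At stage $k$, merge rows and columns as follows. Send $\rho_j$ to $x_j$, and send $\rho_0$ to a value of $X$ with degree $1$. Send the column marked $j$ to $v_j$, and send the other columns anywhere in $D_V$. The resulting table is independent. Its entry at $(x_j,v_j)$ is at least $b_j$. It is also at most $b_j$, since every row sent to $x_j$ has maximum $\pi(x_j)$. So this table is $\pi$. □

**Proposition 3.** *There is a class $\mathcal M$ of matrices over $L$, containing every matrix with at most one non-zero row, such that a table is independent if and only if all its slices belong to $\mathcal M$.*

**Proof.** Let $X_z$ equal $X$ when $Z=z$, and a new symbol otherwise. Define $Y_z$ in the same way. We claim that

$$I(X|Z|Y)\iff I(X_z|Z|Y_z)\ \text{ for all }z.$$

The forward implication is Proposition 1(b). For the converse, Proposition 1(a) shows that $X_zY_z$ is independent, given $Z$, of any collection of the variables $X_{z'},Y_{z'}$ with $z'\ne z$. Applying (2) repeatedly shows that the collection of all the $X_z$ is independent of the collection of all the $Y_z$, given $Z$. These collections determine $X$ and $Y$, so the claim follows from Proposition 1(b).

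Let $E_z$ be the indicator of $Z=z$. Proposition 1(a) gives $I(X_zY_z|Z|E_z)$ and $I(X_zY_z|E_z|Z)$. Using (1) twice,

$$I(X_z|Z|Y_z)\iff I(X_z|ZE_z|Y_z)\iff I(X_z|E_z|Y_z).$$

The last table depends only on the slice at $z$ and on the degree $e_z$ of the event $Z\ne z$. Let $\mathcal M$ consist of the matrices for which this table is independent when $e_z=1$. By Proposition 1(a), it contains the matrices with at most one non-zero row. The proposition now holds for every table in which at least two values of $Z$ have degree $1$.

For a general table, adjoin a binary variable $V$ with $\pi(xyzv)=\pi(xyz)$. Proposition 2 and Weak Union give $I(XY|Z|V)$. By (1) we may replace $Z$ by $ZV$. This repeats every slice twice and brings us to the previous case. □

**Proposition 4.** *The class $\mathcal M$ is closed under transposition and under permuting, merging, deleting and repeating rows. It is also closed under substitution: if a row of $K\in\mathcal M$ is the vector of column maxima of $N\in\mathcal M$, that row may be replaced by the rows of $N$.*

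**Proof.** Take a table with two slices, namely $K$ and a matrix whose only non-zero entry is a $1$. It is independent by Proposition 3.

Transposition follows from Symmetry. Permuting and merging, which includes removing zero rows, follow from Proposition 1(b). To delete rows, let $U$ be the indicator of the rows to be kept, and use $I(X|ZU|Y)$.

For substitution, adjoin a variable $W$ that splits the chosen row according to $N$ and is constant elsewhere. Proposition 3 gives $I(X|ZY|W)$, and Contraction gives $I(X|Z|YW)$. The required matrix is a slice of this table, up to zero rows.

Finally, adjoin a binary $V$ as in Proposition 2. Then $I(X|ZY|V)$, so the matrix formed by two copies of a row of $K$ is in $\mathcal M$. Substituting it repeats that row. □

### 4.2. Reduction to cells

Whenever we write $(a,b;c)$, it is understood that $a,b\le c$.

**Proposition 5.** *A concept is admissible if and only if it has the form*

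$$I(X|Z|Y)\iff \pi(xyz)\in F\big(\pi(xz),\pi(yz);\pi(z)\big)\quad\forall x,y,z,\tag{3}$$

*where the sets $F(a,b;c)\subseteq[0,a\wedge b]$ are non-empty and satisfy:*

* **F1.** $F(a,b;c)=F(b,a;c)$ *and* $a\in F(a,c;c)$.
* **F2.** *If $d\in F(a,b;c)$ and $e\le b$, then $F(d,e;b)=F(a,e;c)\cap[0,d]$.*
* **F3.** *If $d\in F(a,b;c)$, $e\le b$ and $u\in F(a,e;c)$, then $d\vee u\in F(a,b;c)$.*

*The map $F$ is determined by the concept.*

**Proof.** *Necessary condition.* For vectors with the same index set, write $r\sqsubseteq s$ if $r\le s$ and the matrix with rows $s,r$ is in $\mathcal M$. Since rows can be repeated, this relation is reflexive.

A matrix with vector of column maxima $s$ belongs to $\mathcal M$ if and only if each of its rows $r$ satisfies $r\sqsubseteq s$. Indeed, if the matrix is in $\mathcal M$, repeat all its rows, merge the copies into $s$, and delete everything except $s$ and $r$. Conversely, start from the single row $s$, substitute the pair $s,r$ for $s$ once for each row $r$, and finally delete $s$.

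Two properties follow:

$$r\le t\sqsubseteq s\ \Rightarrow\ \big[\,r\sqsubseteq t\Leftrightarrow r\sqsubseteq s\,\big],\tag{4}$$

$$r\sqsubseteq s,\quad t\sqsubseteq s\ \Rightarrow\ r\vee t\sqsubseteq s.\tag{5}$$

For the forward half of (4), substitute the pair $t,r$ for $t$ in the matrix with rows $s,t$, and delete $t$. For the other half and for (5), the matrix with rows $s,t,r$ is in $\mathcal M$ by the previous paragraph. We then delete $s$ or merge $t$ with $r$, respectively.

Define

$$F(a,b;c)=\{d\le a\wedge b:\ (b,d)\sqsubseteq(c,a)\}=\Big\{d\le a\wedge b:\ \begin{pmatrix}c&a\\ b&d\end{pmatrix}\in\mathcal M\Big\}.$$

Transposition and reflexivity give F1. Applying (4) and (5) to $r=(e,u)$, $t=(b,d)$ and $s=(c,a)$ gives F2 and F3.

If $r\le s$, the transpose of the matrix with rows $s,r$ has rows $(s_j,r_j)$ and column maxima $(|s|,|r|)$. Hence

$$r\sqsubseteq s\iff r\le s\ \text{ and }\ r_j\in F(s_j,|r|;|s|)\ \ \forall j.\tag{6}$$

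Together with Proposition 3, this proves (3). To see that $F(a,b;c)$ is non-empty, apply M to marginals that equal $(c,a)$ and $(c,b)$ at one value of $Z$, and $(1,0)$ at a second value.

*Sufficient condition.* Define $\sqsubseteq$ by (6). Then F2 gives (4) and F3 gives (5). Condition (3) says that $\pi(\cdot\,yz)\sqsubseteq\pi(\cdot\,z)$ for all $y,z$.

Trivial Independence and Symmetry follow from F1. Decomposition follows from (5), because $\pi(\cdot\,yz)=\bigvee_w\pi(\cdot\,yzw)$. Weak Union and Contraction are then the two halves of (4), applied to $\pi(\cdot\,yzw)\le\pi(\cdot\,yz)\sqsubseteq\pi(\cdot\,z)$.

For M, consider a cell whose prescribed marginals are $(a,b;c)$. Give it the degree $a\wedge b$ if $a\vee b=c$, which F1 allows, and any degree in $F(a,b;c)$ otherwise. No cell exceeds its prescribed marginals, and the cells of the first kind attain all of them.

*Uniqueness.* Let $d\le a\wedge b$. By (3) and F1, $d\in F(a,b;c)$ if and only if the table with slices

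$$\begin{pmatrix}c&a\\ b&d\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix}\tag{7}$$

is independent. □

### 4.3. Combination rules

The map $F$ carries two pieces of information: how large a cell may be, and which degrees are not distinguished. We now separate them.

A *segment* is a non-empty subset of $L$ that is closed downwards. Segments are ordered by inclusion, and the degree $a$ is identified with $[0,a]$. On a finite scale every segment is a degree. On $[0,1]$ there are also the segments $[0,a)$ with $a>0$.

**Definition 4.** A *combination rule* assigns a segment $G(a,b;c)$ to each $(a,b;c)$, in such a way that:

* **G1.** $G(a,b;c)=G(b,a;c)$ and $G(a,c;c)=a$.
* **G2.** $G(a,b;c)$ is non-decreasing in $b$.
* **G3.** $G\big(G(a,b;c),e;b\big)=G(a,e;c)$ whenever $e\le b$.

Here $G(J,e;b)$ means $\bigcup_{d\in J}G(d,e;b)$. The left side of G3 is defined because G1 and G2 give $G(a,b;c)\subseteq[0,a\wedge b]$. The rule is *point-valued* if all its values are degrees.

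Condition G3 says that lowering the degree of a context from $c$ to $b$, and then to $e$, has the same effect as lowering it in one step.

**Definition 5.** A *coarsening* is an equivalence relation $\sim$ on $L$ whose classes are intervals. For a segment $J$, put

$$\operatorname{top}J=\{d\in J:\ d\sim d'\text{ for all }d'\in J\text{ with }d'\ge d\}.$$

The coarsening is *compatible* with $G$ if:

* **C1.** $G(a,b;c)=a\wedge b$ whenever $b\sim c$.
* **C2.** $\operatorname{top}G(a,b;c)$ is never empty.

Condition C2 is automatic for point-valued rules.

**Theorem 1.** *On any scale, the formula*

$$I(X|Z|Y)\iff\pi(xyz)\in\operatorname{top}G\big(\pi(xz),\pi(yz);\pi(z)\big)\quad\forall x,y,z$$

*defines a bijection between the pairs $(G,\sim)$, formed by a combination rule and a compatible coarsening, and the admissible concepts.*

*The concept is determinate if and only if $\sim$ is equality. Thus the determinate concepts correspond to the point-valued rules, through the equation*

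$$\pi(xyz)=G\big(\pi(xz),\pi(yz);\pi(z)\big).$$

**Proof.** *From a concept to a pair.* Let $F$ be given by Proposition 5. For $d\le a$, write $d\sim a$ and $a\sim d$ if $d\in F(a,a;a)$. Since $a\in F(c,a;c)$, F2 gives $F(a,a;a)=F(c,a;c)$. Hence

$$F(a,c;c)=\{d\le a:\ d\sim a\}.\tag{8}$$

Taking $e=b$ in F2 now shows that

$$\text{if }d\in F(a,b;c)\text{ and }u\le d,\text{ then }\quad u\in F(a,b;c)\iff u\sim d.\tag{9}$$

Let $u\le d\le a$. If $u\sim a$, then F3, applied to $u\in F(a,a;a)$ and $d\in F(a,d;a)$, gives $d\sim a$. If $d\sim a$, then (9) gives $u\sim a\Leftrightarrow u\sim d$. So $u\sim a$ holds exactly when both $u\sim d$ and $d\sim a$ hold. Since $\sim$ is reflexive, it is a coarsening.

Let $G(a,b;c)$ be the downward closure of $F(a,b;c)$. By (9), $F=\operatorname{top}G$, so C2 holds. Property F1 gives G1, and F3 gives G2.

In G3, monotonicity lets us restrict the union to $d\in F(a,b;c)$, and then F2 shows that the left side is contained in the right side. Conversely, let $u\in F(a,e;c)$. By F3 there is some $d\ge u$ in $F(a,b;c)$, and F2 gives $u\in F(d,e;b)$.

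For C1, let $b\sim c$, so that $b\in F(c,c;c)$. Then F2 gives $F(b,a;c)=F(c,a;c)\cap[0,b]$. This set contains $a\wedge b$ by (8), since either $a\le b$, or $b<a\le c$ and hence $b\sim a$.

*From a pair to a concept.* Put $F=\operatorname{top}G$. These sets are non-empty by C2. Property F1 follows from G1. Property F3 follows from G2, since $d\vee u$ is an element of $G(a,b;c)$ not smaller than $d$.

To prove F2, first note that G3 and C1 give

$$G(a,t;c)=G(a,t';c)\cap[0,t]\qquad\text{whenever }t\le t'\le c\text{ and }t\sim t'.\tag{10}$$

Let $d\in F(a,b;c)$ and $e\le b$. Every $d'\ge d$ in $G(a,b;c)$ is equivalent to $d$, so (10) gives $G(d,e;b)=G(d',e;b)\cap[0,d]$. Taking the union over these $d'$ and using G3,

$$G(d,e;b)=J\cap[0,d],\qquad\text{where }J=G(a,e;c).$$

The elements of $J$ above $d$ lie in $G(a,b;c)$, so they are equivalent to $d$. Hence $\operatorname{top}(J\cap[0,d])=(\operatorname{top}J)\cap[0,d]$, which is F2. By Proposition 5 the concept is admissible.

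*Uniqueness.* The concept determines $F$. In turn, $F$ determines $G$ by downward closure, and determines $\sim$ through the sets $F(a,a;a)$.

*Determinate concepts.* If $\sim$ is equality, then C1 is automatic, C2 says that $G$ is point-valued, and each $F(a,b;c)$ is a singleton. If instead $d<a$ and $d\sim a$, then $F(a,a;a)$ contains both $d$ and $a$. In that case (7) gives two independent tables with the same marginals. □

**Example 1.** The rule $G_{\min}(a,b;c)=a\wedge b$ gives conditional non-interactivity, which is the definition H2 of [5]. On $[0,1]$, the rule $ab/c$ (with value $0$ when $c=0$) gives the factorization associated with Dempster conditioning. Two further rules are

$$G_{\rm dr}(a,b;c)=\begin{cases}a\wedge b&\text{if }a\vee b=c,\\0&\text{otherwise,}\end{cases}\qquad G_{\rm mix}(a,b;c)=\begin{cases}G_{\rm dr}(a,b;1)&\text{if }c=1,\\ a\wedge b&\text{if }c<1.\end{cases}$$

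Conditions G1 and G2 are clear, and G3 follows from G1 when $a=c$ or $b=c$. When $a,b<c$, both sides of G3 are $0$, except for $G_{\rm mix}$ with $c<1$, where both are $a\wedge e$. These two rules agree at $c=1$. So even for determinate concepts, unconditional independence does not determine conditional independence.

### 4.4. Finite scales

For a point-valued rule we write $a\circ_c b=G(a,b;c)$. By G3,

$$a\circ_c(e\circ_c b)=(a\circ_c b)\circ_b(e\circ_c b).\tag{11}$$

The right side is symmetric in $a$ and $e$. Since $\circ_c$ is commutative, it follows that $\circ_c$ is associative. It is therefore a t-norm on $[0,c]$.

On a finite scale, let $c^-$ denote the degree immediately below $c>0$.

**Theorem 2.** *Let $L$ have $m$ degrees. The combination rules correspond bijectively to the functions $g:L\setminus\{0\}\to L$ with $g(c)<c$ for all $c$. The rule associated with $g$ is defined recursively by*

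$$a\circ_c c=c\circ_c a=a,\qquad a\circ_c b=g(c)\circ_{c^-}a\circ_{c^-}b\quad(a,b<c).\tag{12}$$

*A coarsening is compatible with this rule if and only if $g(c)=c^-$ whenever $c\sim c^-$.*

*Consequently there are exactly $m!$ admissible concepts, and exactly $(m-1)!$ of them are determinate.*

**Proof.** Throughout, $p$ stands for $c^-$.

*Every rule has this form.* Put $g(c)=p\circ_c p$, which is at most $p$. For $a,b\le p$, G3 gives $p\circ_c a=g(c)\circ_p a$ and $a\circ_c b=(a\circ_c p)\circ_p b$. This is (12), so $g$ determines the rule.

*Every $g$ gives a rule.* We prove G1–G3 on $[0,c]$ by induction on $c$, the case $c=0$ being trivial. By the induction hypothesis and (11), $\circ_p$ is a t-norm on $[0,p]$. Hence (12) satisfies G1 and G2.

If $a=c$ or $b=c$, then G3 follows from G1. Otherwise put $a'=g(c)\circ_p a$. Then G3 reads $(a'\circ_p b)\circ_b e=a'\circ_p e$, which holds by the induction hypothesis. Finally, (12) gives $p\circ_c p=g(c)$, so different functions give different rules.

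*Compatibility.* If $c\sim p$, then C1 forces $g(c)=p$. Conversely, if $g(c)=p$, then $a\circ_c b=(a\wedge p)\circ_p b$ for all $a\le c$ and $b\le p$. When $b\sim c$, we can repeat this step until the subscript is $b$, and we obtain $a\circ_c b=a\wedge b$.

*Counting.* A coarsening is specified by choosing the degrees $c$ with $c\sim c^-$. Let $c$ be the $k$-th degree, where $2\le k\le m$. There are $k-1$ choices of $g(c)$ with $c\not\sim c^-$, and one choice with $c\sim c^-$. Choices at different degrees do not constrain each other. The totals are $\prod_{k=2}^m k$ and $\prod_{k=2}^m(k-1)$. □

The recursion (12) parallels the construction of an Arf semigroup $\{0\}\cup(e+S)$ from an Arf semigroup $S$ and an element $e\in S$ [1,13]. Section 5 gives an exact connection.

**Example 2.** On the scale $0<\alpha<\beta<1$, the six rules are the following.

| $g(\beta)=\alpha\circ_\beta\alpha$ | $g(1)=\beta\circ_1\beta$ | $\alpha\circ_1\beta$ | $\alpha\circ_1\alpha$ | Rule |
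|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $G_{\rm dr}$ |
| $\alpha$ | $0$ | $0$ | $0$ | $G_{\rm mix}$ |
| $0$ | $\alpha$ | $0$ | $0$ | Łukasiewicz |
| $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ | ordinal sum |
| $0$ | $\beta$ | $\alpha$ | $0$ | ordinal sum |
| $\alpha$ | $\beta$ | $\alpha$ | $\alpha$ | $G_{\min}$ |

The last four come from divisible t-norms, the finite counterparts of continuous t-norms. There are $2^{m-2}$ divisible t-norms on $m$ degrees [10]. As $m$ grows, they therefore account for a vanishing fraction of the determinate concepts.

## 5. The Intersection axiom

In this section $F$, $\sqsubseteq$, $G$ and $\sim$ are those of an admissible concept.

**Proposition 6.** *An admissible concept that satisfies A6 is trivial. If an admissible concept satisfies A6⁺ and $0<u\in F(a,b;c)$, then:*

*(a) $F(a,b;c)=\{d\le a\wedge b:\ d\sim u\}$;*

*(b) $u\sim a$ implies $b\sim c$.*

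**Proof.** Suppose that $r\sqsubseteq s$, $r\sqsubseteq t$ and $t\le s$. Let $Y,W,Z$ be binary. At one value $z$, let $\pi(\cdot\,yzw)$ be $s$ if $y=w=0$, $t$ if $y=w=1$, and $r$ otherwise. At the other value of $Z$, give every cell degree $1$. Then $I(X|ZY|W)$ and $I(X|ZW|Y)$ hold, so Intersection implies $t\sqsubseteq s$.

Under A6 we may take $r$ to be the zero vector. Then $t\sqsubseteq s$ whenever $t\le s$, and every table is independent.

Under A6⁺ the argument applies when all entries of $r$ are positive. For (a), in view of (9), it suffices to treat $u\le d\le a\wedge b$ with $d\sim u$. Take $r=(b,u)$, $t=(b,d)$ and $s=(c,a)$. For (b), take $r=(a,u)$, $t=(c,b)$ and $s=(c,c)$. In both cases the hypotheses on $r$ follow from $u\in F(a,b;c)$, F1 and (8). □

The first assertion extends [17, Proposition 2] from concepts based on t-norms to all non-trivial admissible concepts.

**Proposition 7.** *A determinate concept satisfies A6⁺ if and only if*

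$$a\circ_c b<a\qquad\text{whenever }a>0\text{ and }b<c.\tag{13}$$

*On a scale with $m$ degrees, exactly $(m-2)!$ determinate concepts have this property.*

**Proof.** *Necessary condition.* This is Proposition 6(b).

*Sufficient condition.* If $a'<a$ and $b\circ_c a>0$, then G3 and (13) give

$$b\circ_c a'=(b\circ_c a)\circ_a a'<b\circ_c a.\tag{14}$$

Suppose that $r$ has positive entries, $r\sqsubseteq s$, $r\sqsubseteq t$ and $|t|\le|s|$. Put $t'_j=G(s_j,|t|;|s|)$. By G3,

$$G(t'_j,|r|;|t|)=G(s_j,|r|;|s|)=r_j=G(t_j,|r|;|t|).$$

Now (14) gives $t'_j=t_j$, so $t\sqsubseteq s$.

Let $\pi$ be strictly positive and satisfy the premises of Intersection. Fix $z$, choose $y_0$ with $\pi(y_0z)=\pi(z)$, and put $s=\pi(\cdot\,y_0z)$. Taking $r=\pi(\cdot\,y_0zw)$ and $t=\pi(\cdot\,zw)$ above, we get $\pi(\cdot\,zw)\sqsubseteq s$ for every $w$. Hence $s=\pi(\cdot\,z)$. This proves $I(X|Z|W)$, and Contraction gives $I(X|Z|YW)$.

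*Counting.* We claim that (13) holds exactly when $g(c)<c^-$ for every $c$ with $c^->0$. Necessity is the case $a=b=c^-$. For sufficiency we use induction on $c$. The case $a=c$ is clear, and for $0<a\le c^-$ and $b<c$ we have

$$a\circ_c b\le a\circ_c c^-=a\circ_{c^-}g(c)<a.$$

So there is one choice at the second degree, and there are $k-2$ choices at the $k$-th degree for $k\ge3$. □

**Example 3.** The rule $G_{\rm dr}$ satisfies (13). A strictly positive table is independent for this rule exactly when, in every cell,

$$\pi(xyz)=\pi(xz)\wedge\pi(yz)\quad\text{and}\quad\pi(z)=\pi(xz)\vee\pi(yz).$$

This is Fonck's symmetrized Hisdal independence ([8, Property 7], [5, Proposition 3]). Her relation fails M, but it agrees on strictly positive tables with a determinate concept. That concept joins two informative marginals only by declaring some cells impossible.

Requirement M⁺ forbids this device. We now determine what remains, without assuming that the concept is determinate.

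**Definition 6.** An *Arf ranking* is a non-increasing map $\kappa$ from $L\setminus\{0\}$ to a totally ordered abelian group, with $\kappa(1)=0$, whose image $R$ satisfies

$$u,v,w\in R,\quad u\ge w,\quad v\ge w\ \Rightarrow\ u+v-w\in R.$$

This closure condition is the one that defines Arf semigroups [1,13].

**Theorem 3.** *If an admissible concept satisfies A6⁺ and M⁺, there is an Arf ranking $\kappa$ such that, for every strictly positive table,*

$$I(X|Z|Y)\iff\kappa(\pi(xyz))+\kappa(\pi(z))=\kappa(\pi(xz))+\kappa(\pi(yz))\quad\forall x,y,z.\tag{15}$$

*Conversely, every Arf ranking arises in this way from an admissible concept satisfying A6⁺ and M⁺.*

**Proof.** Let $P$ be the totally ordered set of classes of positive degrees. For positive $a,b,c$, the set $F(a,b;c)$ contains a positive degree by M⁺, and it lies within one class by (9).

This class depends only on the classes of $a,b,c$. Indeed, if $a'\le a$ and $a'\sim a$, then $a'\in F(a,c;c)$, and F2 gives $F(a',b;c)\subseteq F(a,b;c)$. The same applies to $b$. If $a,b\le c'\le c$ and $c'\sim c$, then $a\in F(a,c';c)$ by C1, and F2 gives $F(a,b;c')=F(a,b;c)$. Any two triples with the same classes can be lowered by these steps to their coordinatewise minimum.

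We thus obtain single-valued operations $\circ_w$, for $w\in P$, on the classes not above $w$. They satisfy G1–G3, by F1–F3. By Proposition 6(b), $u\circ_w v<u$ whenever $v<w$. The calculations (11) and (14) do not need a least element, so these operations are associative and strictly increasing in each argument.

Write $u+v$ for the operation indexed by the class of $1$. Then $(P,+)$ is a commutative, cancellative, totally ordered monoid. It embeds in its group of differences, to which the order extends. Reverse the order of this group, and let $\kappa(a)$ be the class of $a$.

Let $u,v\le w$ in the original order of $P$, and put $h=w+w$. By G3, $w+t=h\circ_w t$ for every $t\le w$. Using G3 again and associativity,

$$u+v=(u+w)\circ_w v=h\circ_w u\circ_w v=w+(u\circ_w v).$$

So $u\circ_w v=u+v-w$, and $\kappa$ is an Arf ranking. By Proposition 6(a), a positive $d\le a\wedge b$ lies in $F(a,b;c)$ exactly when $\kappa(d)=\kappa(a)+\kappa(b)-\kappa(c)$. This proves (15).

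Conversely, let $\kappa$ be an Arf ranking. Put $F(a,b;c)=\{0\}$ if $a\wedge b=0$, and otherwise

$$F(a,b;c)=\{d:\ 0<d\le a\wedge b,\ \ \kappa(d)=\kappa(a)+\kappa(b)-\kappa(c)\}.$$

The required value is $\kappa(d')$ for some $d'>0$, and it is at least $\kappa(a\wedge b)$. So this set contains $d'\wedge a\wedge b$.

Property F1 is clear. Properties F2 and F3 are immediate if $a$, $b$ or $e$ is $0$. Otherwise F2 holds because $\kappa(d)-\kappa(b)=\kappa(a)-\kappa(c)$, and F3 holds because $\kappa(u)\ge\kappa(d)$. Proposition 5 gives an admissible concept, and it satisfies M⁺ and (15).

Finally, suppose that the premises of Intersection hold in a strictly positive distribution. Then $\kappa(\pi(xyzw))-\kappa(\pi(yzw))$ depends neither on $y$ nor on $w$. Call it $f(x,z)$. Minimizing $\kappa(\pi(xyzw))=f(x,z)+\kappa(\pi(yzw))$ over $y,w$ gives $f(x,z)=\kappa(\pi(xz))-\kappa(\pi(z))$. Hence $I(X|Z|YW)$. □

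With $\kappa=-\log$, equation (15) is independence under Dempster conditioning [6]. In general it is Spohn's equation for ranking functions [16], with ranks in an ordered group. No arithmetic on the degrees was assumed: the axioms produce it.

**Corollary 1.** *Let an admissible concept satisfy A6⁺ and M⁺. If the scale is finite, or if the scale is $[0,1]$ and the concept is ordinal, then every strictly positive table is independent.*

**Proof.** If $L$ is finite, the image of $\kappa$ is a finite subset of an ordered group that is closed under addition. It is therefore $\{0\}$.

If the concept is ordinal, uniqueness in Proposition 5 shows that $F$ and $\sim$ are invariant under increasing bijections. Let $0<a<1$, and take a positive $u\in F(a,a;1)$. If $u<a$, invariance places all of $(0,a)$ in $F(a,a;1)$, and hence in one class. By invariance again, all of $(0,1)$ lies in one class. So $u\sim a$ in every case, and Proposition 6(b) gives $a\sim1$. The ranking constructed in Theorem 3 is therefore zero. □

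## 6. Concepts on the unit interval

In this section $L=[0,1]$.

### 6.1. Closed concepts

Let $T$ be a continuous t-norm. By [17, Theorem 2], *conditional $T$-independence* is the condition that, for all $x,y,z$,

$$\pi(xyz)=T(u,\pi(yz)),\qquad\text{where }u\text{ satisfies }T(u,\pi(z))=\pi(xz).\tag{16}$$

**Theorem 4.** *A concept on $[0,1]$ is admissible, determinate and closed if and only if it is conditional $T$-independence for a continuous t-norm $T$.*

**Proof.** *Necessary condition.* The tables (7) show that the graph of $G$ is closed. By compactness, $G$ is continuous. So $T=\circ_1$ is a continuous t-norm, by (11). For $a\le c$ there is some $u$ with $T(u,c)=a$, and G3 gives

$$G(a,b;c)=G\big(G(u,c;1),b;c\big)=T(u,b).$$

*Sufficient condition.* For $a=T(u,c)$ and $b=T(v,c)$, put $G(a,b;c)=T(u,b)=T(v,a)$. The two expressions show that this value depends neither on the choice of $v$ nor on that of $u$. They also give G1 and G2. Condition G3 holds because $G(T(u,b),e;b)=T(u,e)$. The graph of $G$ is a continuous image of the cube of triples $(u,v,c)$, so it is closed. Since marginalization is continuous, the concept is closed. □

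**Example 4.** Closedness cannot be omitted. Let $0<\theta<1$, and take the Arf ranking with $\kappa(1)=0$ and $\kappa(a)=-\log(\theta a)$ for $0<a<1$. It gives $G(a,b;1)=\theta ab$ for $a,b<1$, and $G(a,b;c)=ab/c$ for $0<c<1$. The concept is determinate and satisfies A6⁺ and M⁺, but its rule is not continuous.

### 6.2. Ordinal concepts

**Theorem 5.** *There are exactly nine ordinal admissible concepts on $[0,1]$. They are given by the pairs marked in the following table.*

| Classes of $\sim$ | $G_{\min}$ | $G_{\rm mix}$ | $G_{\rm dr}$ |
|---|:-:|:-:|:-:|
| singletons | × | × | × |
| $\{0\},\ (0,1),\ \{1\}$ | × | × | |
| $[0,1),\ \{1\}$ | × | × | |
| $\{0\},\ (0,1]$ | × | | |
| $[0,1]$ | × | | |

*Among the three determinate ones, conditional non-interactivity is the only one that satisfies M⁺, and the concept of $G_{\rm dr}$ is the only one that satisfies A6⁺.*

**Proof.** By uniqueness in Theorem 1, a concept is ordinal exactly when $G$ and $\sim$ are invariant under increasing bijections.

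If two distinct degrees are equivalent, then two distinct interior degrees are equivalent. By invariance, all interior degrees are then equivalent. This leaves the five coarsenings in the table.

Fix $c>0$, and let $0<t<c$. The segment $G(t,t;c)$ is invariant under all increasing bijections that fix $t$ and $c$. It is therefore $\{0\}$, $[0,t)$ or $[0,t]$, and the same alternative holds for all $t\in(0,c)$.

The second alternative is impossible. If $\sim$ is equality, it violates C2. Otherwise choose $t<t'<c$. Then (10) gives $G(t,t;c)=G(t',t';c)\cap[0,t]=[0,t]$, a contradiction.

By monotonicity, $G(\cdot,\cdot\,;c)$ is that of $G_{\rm dr}$ in the first alternative, and that of $G_{\min}$ in the third. The choice is the same for all $c\in(0,1)$. If the minimum is chosen at $c=1$, then G3 gives $G(a,e;b)=G(a,e;1)=a\wedge e$ for all $a,e\le b$. Only the three listed rules remain.

Condition C1 always holds for $G_{\min}$. For $G_{\rm mix}$ it holds exactly when $\{1\}$ is a class. For $G_{\rm dr}$ it holds only for equality. The last assertion follows from the formulas in Example 1 and from Proposition 7. □

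### 6.3. Similarity and comparison operators

In this subsection an *operator* is a reflexive relation between distributions on the same finite set, invariant under renaming its elements.

The definition H5 of [5] uses an operator $\simeq$. It declares a table independent when the distributions $\pi(xyz)$ and $\pi(xz)\wedge\pi(yz)$ are related by $\simeq$. Proposition 12 of [5] gives sufficient conditions for A1–A5. We can now say exactly which semi-graphoid concepts arise.

**Corollary 2.** *A concept that contains conditional non-interactivity satisfies A1–A5 if and only if there is a coarsening $\sim$ such that*

$$I(X|Z|Y)\iff\pi(xyz)\sim\pi(xz)\wedge\pi(yz)\quad\forall x,y,z.\tag{17}$$

*In particular, this applies to H5 with any operator.*

**Proof.** Such a concept satisfies M, because non-interactivity does. If it satisfies A1–A5, then $a\wedge b\in F(a,b;c)$ always, so $G=G_{\min}$. Conversely, every coarsening is compatible with $G_{\min}$. □

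Thus the Resemblance operator of [5], extended to arbitrary partitions into intervals, already produces every semi-graphoid concept of type H5.

The main construction of [5] compares conditional distributions. For an operator $\otimes$, put

$$I_\otimes(X|Z|Y)\iff\pi_h(\cdot\mid z)\otimes\pi_h(\cdot\mid yz)\quad\text{for all }y,z\text{ with }\pi(yz)>0.$$

Unlike [5], we make no comparison at impossible conditioning events. This makes no difference to the inclusion operator $p\le q$, which defines H2.

**Corollary 3.** *The concepts $I_\otimes$ that satisfy A1–A5 are exactly the concepts (17) in which every class, except possibly the class of $1$, is a singleton. If $I_\otimes$ satisfies A1–A5 and $\otimes$ is a symmetric relation, then every strictly positive table is independent.*

**Proof.** For $b>0$, let $p^b$ be obtained from the distribution $p$ by raising to $1$ all degrees that are at least $b$. In a non-interactive table, $\pi_h(\cdot\mid yz)=p^b$, where $p=\pi_h(\cdot\mid z)$ and $b=\pi(yz)$.

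Assume A1–A5. Let $q=(1,b)$ with $0<b<1$, and consider the tables $p(x)\wedge q(y)$.

First take $p=(1,b')$ with $0<b'<b$. Then $p^1=p^b=p$, so $I_\otimes(X|\emptyset|Y)$ holds by reflexivity. Symmetry gives $q\otimes q^{b'}$, that is,

$$(1,b)\otimes(1,1).\tag{18}$$

Now let $p$ be arbitrary. Each $q^a$ is either $q$ or $(1,1)$, so $I_\otimes(Y|\emptyset|X)$ holds. Symmetry gives $p\otimes p^b$. Hence $I_\otimes$ contains non-interactivity, and by Corollary 2 it has the form (17).

Suppose that $v<u$ and $v\sim u$. The table with rows $(1,1)$ and $(u,v)$ is independent, so $(1,1)\otimes(1,v)$. Then the table with rows $(1,1)$ and $(1,v)$ is independent, and so $v\sim1$. This proves the assertion about the classes. If $\otimes$ is symmetric, then (18) gives $(1,1)\otimes(1,b)$, and in the same way $b\sim1$ for every $b>0$.

Conversely, suppose that only the class of $1$ may have more than one element. Let $\eta$ send this class to $1$ and fix all other degrees. Define $p\otimes q$ to mean $\eta\circ p\le\eta\circ q$. Since $\eta$ identifies two degrees only by sending both to $1$, it commutes with Hisdal conditioning. So $I_\otimes$ is H2 applied to $\eta\circ\pi$. By [5, Proposition 5], H2 is equivalent to conditional non-interactivity, and we obtain (17). □

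The following table collects the results on admissible concepts.

| Scale | Further requirements | Concepts |
|---|---|---|
| $m$ degrees | none | $m!$ |
| $m$ degrees | determinate | $(m-1)!$ |
| $m$ degrees | determinate, A6⁺ | $(m-2)!$ |
| any | A6 | only the trivial one |
| any | A6⁺, M⁺ | additive on strictly positive tables |
| $[0,1]$ | determinate, closed | one for each continuous t-norm |
| $[0,1]$ | ordinal | nine |
| $[0,1]$ | ordinal, determinate, M⁺ | only non-interactivity |
| $[0,1]$ | ordinal, determinate, A6⁺ | only that of $G_{\rm dr}$ |

## 7. Concluding remarks

The semi-graphoid axioms and the marginal problem force possibilistic independence to be a condition on single cells, described by a combination rule and a coarsening of the scale. On finite scales this gives a complete list. On the unit interval it characterizes non-interactivity and the t-norm concepts without reference to any conditioning operator.

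The results also account for the difficulty with Symmetry and Intersection met in [5]. If an admissible concept is to behave like probabilistic independence on strictly positive distributions, it must treat the degrees as additive ranks. An ordinal concept, or one on a finite scale, can do this only trivially.

Two limits should be noted. On an infinite scale, Theorem 1 identifies the concepts through the solutions of G1–G3, and we have described those solutions explicitly only under the further hypotheses of Theorems 3–5. Also, the classification uses Symmetry and uses distributions with zeros. It does not cover asymmetric concepts such as H1 and H3 of [5], or concepts defined only for strictly positive distributions.
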